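\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{On the follow-up length needed for trend and derivative estimation in repeated time series with long-range dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Houwing-Duistermaat (2018) estimate the $v$th derivative of the trend of $n$ time series at the rate $\sqrt n$, assuming that every series covers the whole study period. We determine how far the series can be shortened. Each subject is recorded densely during a vanishing fraction of the period, these windows are spread regularly, and the curves have at least $v+2$ derivatives. The errors are subordinated Gaussian processes with long memory. Under non-degeneracy conditions we find the order of the pointwise minimax risk, among linear estimators for every Hermite rank and among all estimators for Gaussian data. For Gaussian data with memory parameter $d$, unit spacing and a study period of length $T$, and under a growth restriction on $n$, the rate $\sqrt n$ is attainable if and only if the fraction is at least of order $T^{-(1-2d)/(2v+3-2d)}$. Above the threshold, and under a bandwidth condition, we prove a functional central limit theorem. For a known covariance of the curves we also obtain exact minimax constants, which can drop at further critical lengths.
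\end{abstract}

\section{Introduction}
Functional data analysis describes $n$ repeated time series as noisy observations of independent curves $\mu(t)+\sum_l\xi_{il}\phi_l(t)$, where $\mu$ is the trend and the scores $\xi_{il}$ are centred and uncorrelated with variances $\lambda_l$. For independent errors and observation times spread over the whole interval, it is well understood when $\mu$ can be estimated at the rate $\sqrt n$. See Cai and Yuan (2011), Berger et al.\ (2023) and, for derivatives, Berger and Holzmann (2025).

Long memory in the errors changes the rates, as Hall and Hart (1990) showed for a single series. Beran and Liu (2014) treat repeated series with Gaussian long-memory errors. Liu and Houwing-Duistermaat (2018), referred to as LH below, allow derivatives, irregular times and time-varying Gaussian subordination. Their Theorem 2 states that a kernel estimator satisfies
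\begin{equation}\label{LHlimit}
\sqrt n\,(\hat\mu^{(v)}-\mu^{(v)})\Rightarrow\sum_l\sqrt{\lambda_l}\,\phi_l^{(v)}\zeta_l
\end{equation}
with independent standard normal $\zeta_l$. For $T$ equidistant times, Hermite rank one and $\mu\in C^k$, the bandwidth $b$ has to satisfy
\begin{equation}\label{LHband}
T^{-(1-2d)/(2v+3-2d)}\lesssim b\ll n^{-1/(2(k-v))}.
\end{equation}

The design assumption (T4) of LH has every subject followed throughout the study. In the health records which motivate that paper, a patient is often seen during a small part of the age range of interest. Accelerated longitudinal studies are planned in this way (Raudenbush and Chan 1992), and such data are now called functional snippets. Lin et al.\ (2021) and Lin and Wang (2022) estimate the mean from snippets of a fixed length by pooling the observations.

Our aim is to find the shortest follow-up for which $\sqrt n$-estimation remains possible. Each subject is seen densely in a window of half-length $\delta\to0$. Under the design and smoothness assumptions of Section 3.1, and non-degeneracy conditions for the lower bounds, we obtain three results.
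\begin{itemize}
\item Theorem \ref{rate} gives the order of the pointwise minimax risk. With unit spacing, rank one and $n$ restricted as in LH, the rate $\sqrt n$ is attainable exactly when $\delta$ is at least of the order of the left-hand side of (\ref{LHband}). That quantity enters LH through a tightness argument. It turns out to be the sharp limit on the follow-up length.
\item Theorem \ref{fclt} gives a functional central limit theorem above this threshold, under a bandwidth condition. With finitely many known components $\phi_l$ satisfying a rank condition, even the limit (\ref{LHlimit}) is recovered from windows of vanishing length.
\item Theorem \ref{constant} gives the exact minimax constant between consecutive critical lengths, as far as the smoothness allows, when the covariance of the curves is known.
\end{itemize}
The upper bounds hold for every Hermite rank. The lower bounds hold for all estimators when the data are Gaussian, and for linear estimators otherwise. We know of no earlier minimax rate or constant for the trend under shrinking follow-up, even with independent errors.

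Our estimators integrate within-subject derivatives across subjects, and this idea is not new. Hall and Yatchew (2007) showed that data on derivatives can make nonparametric regression $\sqrt n$-consistent. Liebl and Rameseder (2019) integrate averaged derivatives of noise-free, partially observed curves to remove a bias due to informative missingness. Here the derivatives must be extracted from short, strongly dependent series, and the question is how many of them a window reveals. The lower bounds use one-dimensional subproblems, as in Donoho (1994).

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Definitions}
\subsection{The model}
The rescaled study period is $[0,1]$. All curves are defined on $[-1,2]$, so that windows near the ends need no special treatment. We write $\|h\|_{C^j}$ for the largest of the supremum norms of $h,\dots,h^{(j)}$ on $[-1,2]$, and $J_ph=(h,h',\dots,h^{(p)})^\top$. The relations $x\lesssim y$ and $x\ll y$ mean $x=O(y)$ and $x=o(y)$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

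Subject $i$ is seen at deterministic integer times $T_{i1}<\dots<T_{iN_i}$ such that
$$t_{ij}=T_{ij}/T\in I_i=[s_i-\delta,s_i+\delta].$$
The observations are
\begin{equation}\label{model}
Y_{ij}=\mu(t_{ij})+U_i(t_{ij})+\epsilon_i(j),\qquad \epsilon_i(j)=G(Z_i(T_{ij}),t_{ij}).
\end{equation}
The $U_i$ are copies of a centred process $U$. The $Z_i$ are copies of a stationary Gaussian process $Z$ with mean zero, variance one and autocovariance $\gamma_Z$. All these copies are independent. (LH write a single $Z$, but their proofs also use independence between subjects.) The function $G$ has the Hermite expansion
$$G(z,t)=\sum_{r\ge q}\frac{c_r(t)}{r!}H_r(z),\qquad q\ge1.$$
We speak of the \emph{Gaussian case} if $U$ is Gaussian, $q=1$ and $G(z,t)=c_1(t)z$.

Fix $M>0$ and integers $v\ge0$ and $k\ge v+2$, and put $m=k-v$. For $t\in[0,1]$ the minimax risk is
$$R_n(t)=\inf_{\hat\theta}\ \sup_{\|\mu\|_{C^k}\le M}E\big[(\hat\theta-\mu^{(v)}(t))^2\big].$$
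Restricting $\hat\theta$ to linear functions of the data, with an intercept allowed, defines $R_n^{\lin}(t)$. The function $G$ and the laws of $U$ and $Z$ are fixed, and the estimator may use them. The design depends on $n$, and all limits are for $n\to\infty$. Finally, let
$$\Sigma_p(s)=\cov(J_pU(s)),\qquad \Gamma_*(t,t')=\cov(U^{(v)}(t),U^{(v)}(t')).$$

\subsection{The estimation}
Let $K\in C^\infty$ be supported in $[-\frac12,\frac12]$, with $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j<k$. Put $K_x=x^{-1}K(\cdot/x)$. The estimator is built in three steps.

First, each series is smoothed. Given values $y_j$ at the visit times of subject $i$, let $\mathcal L_iy(u)$ be the value at $u\in I_i$ of the polynomial of degree less than $k$ which interpolates them at the $k$ visits nearest to $u$. Ties are broken to the left. For $x\le\delta$ and $|u-s_i|\le\delta/2$ put
$$D_{i,x}(u)=(K_x*\mathcal L_iY_i)(u).$$
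With $0=s_0<s_1<\dots<s_n=1$, define step functions on the study period by
$$F_j(s)=D_{i,\delta}^{(j)}(s_i)\qquad(s_{i-1}<s\le s_i).$$

Second, one function is fitted to all these derivatives. Choose $p$ with $v+1\le p\le k-1$ and let $\mathcal H^p$ be the $L^2$-Sobolev space of order $p$ on $[0,1]$. For $\Xi\in L^2([0,1];\mathbb R^{p+1})$ put
$$\mathcal Q(\Xi)=\int_0^1\Xi^\top W\Xi+\Big|\int_0^1\Lambda\Xi\Big|^2,\qquad
P\Xi=\operatorname*{arg\,min}_{h\in\mathcal H^p}\mathcal Q(\Xi-J_ph).$$
The matrix functions $W=(W_{jj'})_{0\le j,j'\le p}$ and $\Lambda$ are subject to two conditions:
\begin{itemize}
\item (W1) Both are continuous on $[0,1]$, $W$ is symmetric and non-negative definite, and $W_{pp}>0$.
\item (W2) $\mathcal Q(J_ph)>0$ for all $h\in\mathcal H^p\setminus\{0\}$.
\end{itemize}
Lemma \ref{proj} shows that $P$ is then well defined. The simplest choice is $W=I$, $\Lambda=0$.

Third, the smoothing bias is reduced. Let $\chi\ge0$ be smooth, supported in $[-\frac12,\frac12]$ and positive on $[-\frac14,\frac14]$. A bandwidth $b$ is \emph{admissible} if $b=\delta$ or $n^{-1/2}\le b<\delta$. In the first case put $\hat\Delta_b=0$, and in the second put
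$$\hat\Delta_b(t)=\sum_{i=1}^nw_i(t)\big\{D_{i,b}^{(v)}(t)-D_{i,\delta}^{(v)}(t)\big\},\qquad
w_i(t)=\frac{\chi((s_i-t)/\delta)}{\sum_{i'=1}^n\chi((s_{i'}-t)/\delta)}.$$
With $F=(F_0,\dots,F_p)^\top$, the estimator is
\begin{equation}\label{est}
\hat\mu^{(v)}=(PF)^{(v)}+\hat\Delta_b .
\end{equation}
It is linear in the data.

\section{Asymptotic results}
\subsection{Assumptions}
The following conditions hold throughout.
\begin{itemize}
\item (T1) $\int_0^{s_i}\rho=i/n$ for a fixed continuous positive density $\rho$ on $[0,1]$.
\item (T2) The visit times cut $I_i$ into pieces of length at most $1/\beta$. Consecutive visits are at least $c_0/\beta$ apart, for a fixed $c_0>0$.
\item (T3) $\delta\to0$, $\beta\delta\to\infty$ and $\beta\ge\sqrt n$.
\item (M1) $\|\mu\|_{C^k}\le M$ and $E\|U\|_{C^k}^2<\infty$.
\item (E1) $\gamma_Z(u)=O(|u|^{2d-1})$, $\sup_tE[G^2(Z(0),t)]<\infty$, and
$$\alpha:=(1-2d)q\in(0,1).$$
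\end{itemize}
Two further conditions are used for lower bounds only.
\begin{itemize}
\item (M2) $\Sigma_v(s)$ is non-singular for all $s\in[0,1]$.
\item (E2) $(Z(u))_{u\in\mathbb Z}$ has a spectral density $f_Z(y)\ge c|y|^{-2d}$ on $[-\pi,\pi]$, with $c>0$, and $c_q\in C^1[-1,2]$ has no zero.
\end{itemize}

\begin{remark}
Our $\beta$ plays the role of $\beta_N$ in LH. Each subject has $N_i\asymp\beta\delta$ visits, and $\beta=T$ means a visit at every integer time in the window. The restriction $\beta\ge\sqrt n$ is weaker than what LH require, since their conditions $b^{k+1}\beta_N\to\infty$ and $nb^{2m}\to0$ imply it. Condition (M1) adds a moment bound to their smoothness assumptions. The spectral condition in (E2) holds for FARIMA$(0,d,0)$ processes.
\end{remark}

An average of the errors over an interval of length $x$ has variance at most of order
$$\sigma^2(x)=(Tx)^{-\alpha}+(\beta x)^{-1}.$$
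The precision with which a window reveals the $j$th derivative of its curve is measured by
$$\omega_j=\min\{1,\delta^{2j}/\sigma^2(\delta)\}.$$
The corresponding \emph{critical lengths} are
$$\delta_j=\max\big\{T^{-\alpha/(2j+\alpha)},\ \beta^{-1/(2j+1)}\big\}.$$
The ratio $\sigma^2(\delta)/\delta^{2j}$ tends to zero, stays bounded or tends to infinity exactly when $\delta\gg\delta_j$, $\delta\gtrsim\delta_j$ or $\delta\ll\delta_j$, respectively.

\subsection{Minimax risk for $\mu^{(v)}$}
\begin{theorem}\label{rate}
Suppose that (T1)--(T3), (M1) and (E1) hold, and let $t\in[0,1]$. Put
\begin{gather*}
A=\frac1{n\sqrt{\omega_v\omega_{v+1}}},\qquad
B=\min_{0\le j\le v}(n\omega_j)^{-2m/(2(k-j)+1)},\\
S=(n\delta T^\alpha)^{-2m/(2k+\alpha)}+(n\delta\beta)^{-2m/(2k+1)},
\end{gather*}
and
$$r_n=\min\{A,B\}+\min\{S,\delta^{2m}\}.$$
Then $R_n(t)\le R_n^{\lin}(t)\lesssim r_n$. If (M2) and (E2) also hold, then $R_n^{\lin}(t)\asymp r_n$, and in the Gaussian case $R_n(t)\asymp r_n$.
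\end{theorem}

Here $A$ is the cost of integrating the $(v+1)$th derivative across subjects, and $B$ is the cost of smoothing across subjects instead. The second summand is the cost of resolving features of $\mu$ that are narrower than a window.

\begin{corollary}\label{threshold}
Under all the assumptions of Section 3.1, $R_n^{\lin}(t)=O(1/n)$ if and only if
\begin{equation}\label{three}
\delta\gtrsim\delta_{v+1},\qquad n^{2v+\alpha}\lesssim(\delta T^\alpha)^{2m},\qquad n^{2v+1}\lesssim(\delta\beta)^{2m}.
\end{equation}
If $n\delta_{v+1}^{2m}=O(1)$, the first condition implies the other two. If $\delta\ll\delta_{v+1}$, then $nR_n^{\lin}(t)\to\infty$. In the Gaussian case the same statements hold for $R_n(t)$.
\end{corollary}

\begin{remark}
For $\beta=T$ and $q=1$ we have $\delta_{v+1}=T^{-(1-2d)/(2v+3-2d)}$, and (\ref{LHband}) can be met only if $n\delta_{v+1}^{2m}\to0$. In the range of sample sizes covered by LH, the shortest possible follow-up therefore has the order of their smallest permitted bandwidth. The corollary allows $n\delta\to0$, in which case all the windows together cover a vanishing part of the study period.
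\end{remark}

\begin{remark}\label{local}
Local methods cannot attain the rate $\sqrt n$. Under the same assumptions, a linear estimator which uses only the subjects with $|s_i-t|\le x$ has maximal risk at least $c/(nx+1)$; see (\ref{oracle}) below. A pooled kernel smoother with bandwidth $b\to0$ is of this kind with $x=\delta+b\to0$.
\end{remark}

\subsection{Weak convergence and efficiency of $\hat\mu^{(v)}$}
Let $\psi_t\in L^2([0,1];\mathbb R^{p+1})$ be defined by $(P\Xi)^{(v)}(t)=\int_0^1\psi_t^\top\Xi$. Two situations are of particular interest.
\begin{itemize}
\item[(a)] $\Sigma_p(s)$ is non-singular for all $s\in[0,1]$. We then take $W=\rho\Sigma_p^{-1}$ and $\Lambda=0$.
\item[(b)] $U=\sum_{l=1}^L\xi_l\phi_l$, where $\Phi=(\phi_1,\dots,\phi_L)$ is $C^k$ and the $p\times L$ matrix $J_{p-1}\Phi(s)$ has rank $L$ for all $s\in[0,1]$. We then take $W=I-J_p\Phi(J_p\Phi)^+$ and $\Lambda=\rho(J_p\Phi)^+$, where $^+$ denotes the Moore--Penrose inverse.
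\end{itemize}

\begin{theorem}\label{fclt}
Suppose that (T1)--(T3), (M1), (E1), (W1) and (W2) hold. Let $v+1\le p\le k-1$ and $\delta\gg\delta_p$, and let $b$ be admissible with
\begin{equation}\label{band}
nb^{2m}\to0,\qquad \sigma^2(b)\ll\delta\,b^{2v+1}.
\end{equation}
Then $\sqrt n(\hat\mu^{(v)}-\mu^{(v)})$ converges weakly in $C[0,1]$ to a centred Gaussian process with covariance
$$\Gamma(t,t')=\int_0^1\psi_t(s)^\top\Sigma_p(s)\psi_{t'}(s)\,\frac{ds}{\rho(s)}.$$
The weights in (a) and (b) satisfy (W1) and (W2). In situation (a),
\begin{equation}\label{gammap}
\Gamma(t,t)=\Gamma_p(t):=\sup_{0\ne h\in\mathcal H^p}
\frac{h^{(v)}(t)^2}{\int_0^1(J_ph)^\top\Sigma_p^{-1}(J_ph)\,\rho}.
\end{equation}
In situation (b), $\Gamma=\Gamma_*$, so that the limit is the one in (\ref{LHlimit}).
\end{theorem}

\begin{remark}\label{choice}
If $n\delta_{v+1}^{2m}\to0$ and $\delta\gg\delta_{v+1}$, then $b=\min\{\delta,\max(\delta_{v+1},n^{-1/2})\}$ satisfies (\ref{band}). Indeed, $nb^{2m}\le n\delta_{v+1}^{2m}+n^{1-m}$, and $b\ge\delta_{v+1}$ gives $\sigma^2(b)/b^{2v+1}\le2\delta_{v+1}$. With $p=v+1$, $W=I$ and $\Lambda=0$, a functional limit theorem then holds without any knowledge of the covariance of $U$.
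\end{remark}

\begin{theorem}\label{constant}
Suppose that the assumptions of Theorem \ref{fclt} and (E2) hold, and let $t\in[0,1]$.
\begin{itemize}
\item In situation (a), if $\delta_p\ll\delta\ll\delta_{p+1}$, then $nR_n^{\lin}(t)\to\Gamma_p(t)$.
\item In situation (b), $nR_n^{\lin}(t)\to\Gamma_*(t,t)$.
\end{itemize}
The estimator (\ref{est}) attains these limits. In the Gaussian case $nR_n(t)$ has the same limits.
\end{theorem}

\begin{remark}
The constant can really drop at a critical length. Let $U(t)=\xi_1\cos2\pi t+\xi_2\sin2\pi t$ with independent standard normal scores, and let the errors be Gaussian FARIMA$(0,d,0)$. Take $v=0$, $k\ge3$, $\rho=1$ and $\beta=T$, and assume (T3) and $n\delta_1^{2k}\to0$. Situation (a) holds for $p=1$, with $\Sigma_1=\mathrm{diag}(1,4\pi^2)$, and situation (b) holds for $p=2$. The reproducing kernel of $\int_0^1\{h^2+(h'/2\pi)^2\}$ is
$$2\pi\cosh(2\pi s)\cosh(2\pi(1-t))/\sinh(2\pi)\qquad(s\le t),$$
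and $\Gamma_1$ is its diagonal. Hence
$$nR_n(\tfrac12)\to\begin{cases}
\infty,&\delta\ll T^{-(1-2d)/(3-2d)},\\
\pi\coth\pi\approx3.15,&T^{-(1-2d)/(3-2d)}\ll\delta\ll T^{-(1-2d)/(5-2d)},\\
1,&T^{-(1-2d)/(5-2d)}\ll\delta .
\end{cases}$$
The last value is what one obtains from $n$ complete curves observed without error.
\end{remark}

\section{Final Remarks}
Complete follow-up is not needed for $\sqrt n$-estimation of $\mu^{(v)}$. Under our assumptions, a window must be long enough to estimate the $(v+1)$th derivative of its own curve with bounded variance. The price of long memory is the length this takes: the exponent $\alpha/(2v+2+\alpha)$ tends to zero as $d\to\frac12$.

Three questions are not settled here. For non-Gaussian data our lower bounds do not exclude better nonlinear estimators. At $\delta\asymp\delta_p$ in situation (a) we obtain the order of the risk but not the constant. Finally, the efficient weights use $\Sigma_p$ or the span of the $\phi_l$, and we have not studied the effect of estimating them.

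\section{Appendix}
Throughout, $n$ is large. By (T2) and (T3) we may then assume that $\delta\le\frac12$, $N_i\ge k$, $\beta\le T$ and $\sigma(\delta)\le1$, so that $\omega_0=1$. By (T1), $s_i-s_{i-1}\asymp1/n$ uniformly in $i$. The positive constants $c,C$ do not depend on $n$, $i$, $\mu$ or the bandwidths. We write $h_i=(h(t_{ij}))_j$ for a function $h$, and
$$\tilde\mu=K_\delta*\mu,\qquad V(b)=\frac{\sigma^2(b)}{n\delta\,b^{2v}}.$$

\subsection{Smoothing within subjects}
\begin{lemma}\label{within}
Let $1/\beta\le x\le\delta$. Then $D_{i,x}=ED_{i,x}+U_i+\eta_{i,x}+e_{i,x}$, where $\eta_{i,x}$ and $e_{i,x}$ are centred and depend only on subject $i$. For $0\le j<k$ and $|u-s_i|\le\delta/2$,
\begin{gather*}
|ED_{i,x}^{(j)}(u)-K_x*\mu^{(j)}(u)|\le C\beta^{-k}x^{-j},\\
E[\eta_{i,x}^{(j)}(u)^2]\le Cx^{2(k-j)},\qquad E[e_{i,x}^{(j)}(u)^2]\le Cx^{-2j}\sigma^2(x).
\end{gather*}
\end{lemma}

\begin{proof}
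By (T2), $\mathcal L_iy(u)$ is a linear combination, with bounded coefficients, of values at visits within distance $C/\beta$ of $u$. It reproduces polynomials of degree less than $k$, so $|\mathcal L_ih-h|\le C\beta^{-k}\|h\|_{C^k}$ on $I_i$. Together with Taylor's formula and the moment conditions on $K$, this gives
\begin{equation}\label{taylor}
\begin{split}
|K_x^{(j)}*(\mathcal L_ih-h)(u)|&\le C\beta^{-k}x^{-j}\|h\|_{C^k},\\
|K_x*h^{(j)}(u)-h^{(j)}(u)|&\le Cx^{k-j}\|h\|_{C^k}.
\end{split}
\end{equation}
The first two claims follow, with $\eta_{i,x}=K_x*\mathcal L_iU_i-U_i$.

Put $e_{i,x}=K_x*\mathcal L_i\epsilon_i$. Its $j$th derivative at $u$ is a combination of at most $C\beta x$ consecutive errors, with coefficients bounded by $Cx^{-j}/(\beta x)$. The Hermite expansion bounds the covariance of two errors by $C|\gamma_Z|^q$ at their time lag. For errors $r\ge1$ visits apart this is at most $C(rT/\beta)^{-\alpha}$. The variance is therefore at most
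$$\frac{Cx^{-2j}}{\beta x}\Big(1+\sum_{1\le r\le C\beta x}(rT/\beta)^{-\alpha}\Big)\le Cx^{-2j}\sigma^2(x).$$
This is the third claim.
\end{proof}

For $j<k$ the functions $\tilde\mu^{(j)}$ are uniformly Lipschitz. By Lemma \ref{within} and (T3),
\begin{equation}\label{Fbias}
\sup_{0<s\le1}|EF_j(s)-\tilde\mu^{(j)}(s)|\le C\{\beta^{-1}(\beta\delta)^{1-k}+n^{-1}\}=o(n^{-1/2}).
\end{equation}
Call a random function $\Xi$ a \emph{step noise of level} $\tau$ if it is constant on each cell $(s_{i-1},s_i]$ and its values $\Xi_i$ are independent and centred with $E|\Xi_i|^2\le\tau^2$. The Cauchy--Schwarz inequality on each cell gives
\begin{equation}\label{step}
E\Big[\Big(\int_0^1\psi^\top\Xi\Big)^2\Big]\le C\tau^2\|\psi\|_2^2/n .
\end{equation}
By Lemma \ref{within}, $F_j-EF_j$ is a step noise of level $C\omega_j^{-1/2}$. Hence
\begin{equation}\label{key}
E\Big[\Big(\int_0^1\psi\,(F_j-\tilde\mu^{(j)})\Big)^2\Big]\le\frac{C\|\psi\|_2^2}{n\omega_j}\qquad(j<k).
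\end{equation}

\begin{lemma}\label{corr}
For admissible $b$, the function $\mathcal E_b=\tilde\mu^{(v)}+\hat\Delta_b-\mu^{(v)}$ on $[0,1]$ satisfies
\begin{align*}
\sup_tE[\mathcal E_b(t)^2]&\le C\{b^{2m}+\delta^2/n+V(b)\},\\
E\big[\sup_t\mathcal E_b(t)^2\big]&\le C\{b^{2m}+\delta^2/n+V(b)/b\}.
\end{align*}
\end{lemma}

\begin{proof}
For $b=\delta$ this is the second bound in (\ref{taylor}), which holds at every point of $[0,1]$. Otherwise $b\ge1/\beta$ and $n\delta\ge\sqrt n$. At each $t$ at most $Cn\delta$ weights are non-zero, and $w_i\le C/(n\delta)$, $|w_i'|\le C/(n\delta^2)$. Since the weights sum to one, Lemma \ref{within} gives $|E\mathcal E_b|\le Cb^m$.

The terms $U_i$ cancel in $\hat\Delta_b$, so $\mathcal E_b-E\mathcal E_b=f_1+f_2$ with
$$f_1=\sum_iw_i(\eta_{i,b}^{(v)}-\eta_{i,\delta}^{(v)}),\qquad f_2=\sum_iw_i(e_{i,b}^{(v)}-e_{i,\delta}^{(v)}).$$
By independence and Lemma \ref{within}, uniformly in $t$,
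\begin{gather*}
E[f_1^2]\le C\delta^{2m-1}/n,\qquad E[(f_1')^2]\le C\delta^{2m-3}/n,\\
E[f_2^2]\le CV(b),\qquad E[(f_2')^2]\le CV(b)/b^2.
\end{gather*}
As $m\ge2$, the first claim follows. For the second, apply the inequality $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ to $f_1$ and $f_2$ separately.
\end{proof}

\subsection{The information in one window}
In this subsection (E2) holds. Define
$$\mathcal I_i(h)=\sup_{w\ne0}\frac{(w^\top h_i)^2}{\var(w^\top Y_i)}=h_i^\top\cov(Y_i)^{-1}h_i,\qquad \mathcal I(h)=\sum_{i=1}^n\mathcal I_i(h).$$
The inverse exists by (\ref{spec}) below. Note that $\mathcal I_i^{1/2}$ is a seminorm.

\begin{lemma}\label{noise}
Let $1/\beta\le x\le\delta$. Let $f$ vanish outside a subinterval of $[-1,2]$ of length at most $4x$, be bounded by one, and have Lipschitz constant at most $1/x$. Then $\mathcal I_i(f)\le C/\sigma^2(x)$.
\end{lemma}

\begin{proof}
The spectral density of $\gamma_Z^q$ is the $q$-fold circular convolution of $f_Z$. To bound it at $y>0$, restrict each of the $q-1$ integration variables to $(0,y/q)$. All $q$ arguments then lie in $(0,y]$, so the density is at least $cy^{q-1-2dq}=cy^{\alpha-1}$.

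Put $z_j=w_jc_q(t_{ij})$ and $\hat z(y)=\sum_jz_je^{\mathrm iT_{ij}y}$. Hermite polynomials of different orders are uncorrelated, so keeping only the term of order $q$ gives
\begin{equation}\label{spec}
\var(w^\top Y_i)\ge c\int_{-\pi}^\pi|\hat z(y)|^2|y|^{\alpha-1}dy\ge c\sum_jz_j^2 .
\end{equation}
Let $g(u)=(f/c_q)(u/T)$ for $u\in\mathbb Z$, extended by zero, so that $w^\top f_i=\sum_jz_jg(T_{ij})$. At most $C\beta x$ visits lie in the support of $f$. Thus (\ref{spec}) and the Cauchy--Schwarz inequality give $\mathcal I_i(f)\le C\beta x$.

Next, by Parseval's identity and the first inequality in (\ref{spec}),
$$\mathcal I_i(f)\le C\int_{-\pi}^\pi|\hat g(y)|^2|y|^{1-\alpha}dy.$$
With $N=Tx\ge1$ we have $\sum_ug(u)^2\le CN$ and $\sum_u(g(u+1)-g(u))^2\le C/N$. Also
$$|y|^{1-\alpha}\le N^{\alpha-1}(1+N^2y^2)\le CN^{\alpha-1}(1+N^2|e^{\mathrm iy}-1|^2).$$
Hence $\mathcal I_i(f)\le C(Tx)^\alpha$. The smaller of the two bounds is at most $C/\sigma^2(x)$.
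\end{proof}

If $\zeta$ is a square-integrable function of $U_i$ and $g(u)=E[\zeta U_i(u)]$, then $w^\top g_i=\cov(\zeta,w^\top Y_i)$. Consequently
\begin{equation}\label{rkhs}
\mathcal I_i(g)\le E[\zeta^2],\qquad \|g\|_{C^k}^2\le CE[\zeta^2].
\end{equation}
The next lemma splits a change of the trend into a part which the random curve can imitate and a remainder which is hidden by the errors.

\begin{lemma}\label{jet}
Let $0\le p\le k-1$ and let $\Sigma_p$ be non-singular on $[0,1]$. For $h\in C^{p+1}$,
$$\mathcal I_i(h)^{1/2}\le\big\{J_ph(s_i)^\top\Sigma_p(s_i)^{-1}J_ph(s_i)\big\}^{1/2}
+C\,\frac{\delta^{p+1}}{\sigma(\delta)}\,\|h\|_{C^{p+1}} .$$
\end{lemma}

\begin{proof}
Take $\zeta=J_ph(s_i)^\top\Sigma_p(s_i)^{-1}J_pU_i(s_i)$ in (\ref{rkhs}). Then $E[\zeta^2]$ is the expression in braces, and $J_pg(s_i)=J_ph(s_i)$. Since $\Sigma_p$ is continuous, its inverse is bounded, so $\|g\|_{C^{p+1}}\le C\|h\|_{C^p}$. By Taylor's formula, on $I_i$,
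$$|h-g|+\delta|h'-g'|\le C\delta^{p+1}\|h\|_{C^{p+1}}.$$
Extend $h-g$ from $I_i$ linearly to the value zero at $s_i\pm2\delta$, and by zero beyond. Lemma \ref{noise} with $x=\delta$ bounds $\mathcal I_i(h-g)^{1/2}$ by the second term in the claim. The triangle inequality completes the proof.
\end{proof}

We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose that a Gaussian vector has mean linear in $\theta$, fixed non-singular covariance and Fisher information $\mathcal I$. Under the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, every estimator of $\theta$ has mean squared error at least $(\mathcal I+\pi^2/\theta_0^2)^{-1}$. Apply this to $\mu=\theta h$ with $\theta_0=M/\|h\|_{C^k}$. The risk of a linear estimator is unchanged if the data are replaced by Gaussian data with the same mean and covariance. Therefore, for every non-zero $h\in C^k$,
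\begin{equation}\label{vt}
R_n^{\lin}(t)\ge\frac{h^{(v)}(t)^2}{\mathcal I(h)+\pi^2\|h\|_{C^k}^2/M^2}.
\end{equation}
In the Gaussian case (\ref{vt}) holds for $R_n(t)$. All lower bounds below come from (\ref{vt}), so we state them for $R_n^{\lin}$ only.

The choice $h(u)=E[U^{(v)}(t)U(u)]$ and (\ref{rkhs}) give
\begin{equation}\label{oracle}
R_n^{\lin}(t)\ge\frac{\Gamma_*(t,t)^2}{n\Gamma_*(t,t)+C}.
\end{equation}
If only a given subset of the subjects is used, $n$ can be replaced by its size. This proves Remark \ref{local}.

\subsection{Proofs of Theorem \ref{rate} and Corollary \ref{threshold}}
\begin{proof}[Proof of Theorem \ref{rate}]
1) \emph{Three scales.} The ratios $\omega_{j+1}/\omega_j$ lie in $[\delta^2,1]$ and are non-increasing in $j$. Hence $a=(\omega_{v+1}/\omega_v)^{1/2}$ lies in $[\delta,1]$, and $\omega_ja^{2(v-j)}\le\omega_v$ for $j\le v$. Put $b_B=B^{1/(2m)}$. Since $\omega_j\le\omega_0=1$,
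\begin{equation}\label{sizes}
n^{-1/(2m+1)}\le b_B\le1,\qquad nB\ge n^{1/(2m+1)},\qquad nA\ge1 .
\end{equation}
The strictly increasing function $\Omega(b)=n\max_{j\le v}\omega_jb^{2(v-j)+1}$ satisfies
\begin{equation}\label{Omega}
\Omega(a)=1/A,\qquad\Omega(b_B)=1/B .
\end{equation}
Let $b_S$ solve $V(b)=b^{2m}$, so that $b_S^{2m}\asymp S$. The definition of $\omega_j$ gives $V(\delta)\le A$. If $b_S>\delta$, then $S\asymp V(b_S)\le A$, because $V$ is decreasing. In all cases, therefore,
\begin{equation}\label{AS}
A+S\asymp A+\min\{S,\delta^{2m}\}.
\end{equation}

2) \emph{Upper bound when $A\le B$.} Choose an interval $[t_0,t_0+a]\subset[0,1]$ containing $t$. On it put
$$\psi_0(s)=1/a,\qquad\psi_1(s)=(s-t_0)/a-1\{s>t\},$$
and let both functions vanish elsewhere. Integration by parts shows that $g(t)=\int\psi_0g+\int\psi_1g'$ for $g\in C^1$. Consider the estimator
$$\int\psi_0F_v+\int\psi_1F_{v+1}+\hat\Delta_b(t),\qquad b=\min\{\delta,\max(b_S,n^{-1/2})\}.$$
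By (\ref{key}) and Lemma \ref{corr}, its risk is at most a constant times
$$\frac1{n\omega_va}+\frac a{n\omega_{v+1}}+b^{2m}+\frac{\delta^2}n+V(b).$$
The first two terms equal $A$. Moreover $b^{2m}\le b_S^{2m}+1/n$ and $V(b)\le V(\delta)+V(b_S)$. The risk is thus $O(A+S)$, which is $O(r_n)$ by (\ref{AS}).

3) \emph{Upper bound when $B<A$.} By (\ref{Omega}), $b_B>a\ge\delta$. Let $j$ attain the minimum in $B$, and choose a subinterval of $[0,1]$ of length $b_B$ containing $t$. Let $\psi$ vanish outside it and be, on it, the polynomial of degree less than $k-j$ such that $\int\psi g=g^{(v-j)}(t)$ for all polynomials $g$ of degree less than $k-j$. By scaling, $\|\psi\|_2^2\le Cb_B^{-2(v-j)-1}$. Taylor's formula gives
$$\Big|\int\psi\tilde\mu^{(j)}-\mu^{(v)}(t)\Big|\le C(b_B^m+\delta^m)\le Cb_B^m.$$
By (\ref{key}), the estimator $\int\psi F_j$ has risk $O(B)$.

4) \emph{Lower bound $\min\{A,B\}$.} If $\omega_{v+1}=1$, then $A=1/n$ and (\ref{oracle}) suffices, since $\Gamma_*(t,t)>0$ by (M2). Otherwise let $p\le v$ be the largest index with $\omega_p=1$. Then $\omega_{p+1}=\delta^{2p+2}/\sigma^2(\delta)$, and $\Sigma_p$ is non-singular by (M2). Fix a smooth $\varphi$ supported in $[-1,1]$ with $\varphi^{(v)}(0)=1$, and put
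\begin{equation}\label{bump}
h(u)=b^v\varphi((u-t)/b).
\end{equation}
For $b\le1$ we have $h^{(v)}(t)=1$ and $\|h\|_{C^j}\le Cb^{v-j}$ for $j\le k$.

Take $b=\max\{a,b_B\}$. Since $b\ge\max\{\delta,1/n\}$, at most $Cnb$ windows meet the support of $h$. Lemma \ref{jet} gives
$$\mathcal I(h)\le Cnb\big\{\omega_pb^{2(v-p)}+\omega_{p+1}b^{2(v-p-1)}\big\}\le C\Omega(b).$$
For $p=v$ the last step uses $\omega_{v+1}b^{-2}\le\omega_v$, which holds because $b\ge a$. Now $\Omega(b)=1/\min\{A,B\}$ by (\ref{Omega}), and $\|h\|_{C^k}^2\le Cb^{-2m}\le C/B$. So (\ref{vt}) gives $R_n^{\lin}(t)\ge c\min\{A,B\}$.

5) \emph{Lower bound $\min\{S,\delta^{2m}\}$.} Take $b=\min\{b_S,\delta\}$. We must show that $R_n^{\lin}(t)\ge cb^{2m}$. If $b<n^{-1/2}$, then $b^{2m}\le1/n$ and this follows from step 4 and (\ref{sizes}). Otherwise $b\ge1/\beta$ and $n\delta\ge1$, and at most $Cn\delta$ windows meet the support of (\ref{bump}). By Lemma \ref{noise} and $b\le b_S$,
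$$\mathcal I(h)\le Cn\delta\,b^{2v}/\sigma^2(b)=C/V(b)\le Cb^{-2m}.$$
The claim follows from (\ref{vt}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
By (\ref{sizes}), $nB\to\infty$. By (\ref{AS}), $r_n=O(1/n)$ is therefore equivalent to $A+S=O(1/n)$. We have $nA=O(1)$ if and only if $\omega_{v+1}\gtrsim1$, which is the first condition in (\ref{three}). The other two conditions restate $nS=O(1)$. If $\delta\ll\delta_{v+1}$, then $nA\to\infty$ and so $nr_n\to\infty$.

Finally, $S\lesssim b^{2m}+V(b)$ for every $b>0$. For $b=\delta_{v+1}\lesssim\delta$ we have $V(b)\le2b^2/(n\delta)=O(1/n)$. Thus $nS=O(1)$ if also $n\delta_{v+1}^{2m}=O(1)$.
\end{proof}

\subsection{Proofs of Theorems \ref{fclt} and \ref{constant}}
\begin{lemma}\label{proj}
Under (W1) and (W2), $P$ is a bounded linear map from $L^2$ to $\mathcal H^p$, and $PJ_ph=h$. If $\Xi$ is a step noise of level $\tau$ and $j<p$, then
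$$E\Big[\sup_{0\le t\le1}(P\Xi)^{(j)}(t)^2\Big]\le C\tau^2/n .$$
\end{lemma}

\begin{proof}
By (W1), $\mathcal Q(J_ph)\ge c\|h^{(p)}\|_2^2-C\|h\|_{\mathcal H^{p-1}}^2$. Suppose that $\mathcal Q(J_ph)\to0$ along a sequence of unit vectors of $\mathcal H^p$. By compactness a subsequence converges in $\mathcal H^{p-1}$. The inequality, applied to differences, shows that it converges in $\mathcal H^p$, and its limit contradicts (W2). Thus $\mathcal Q(J_ph)^{1/2}$ is an equivalent Hilbert norm on $\mathcal H^p$, which proves the first statement.

Let $h=P\Xi$ and $z=W(\Xi-J_ph)+\Lambda^\top\int\Lambda(\Xi-J_ph)$, so that $\|z\|_2\le C\|\Xi\|_2$. The normal equations say that $\int z^\top J_pg=0$ for all $g\in\mathcal H^p$. Taking for $g$ the $p$-fold integral from zero of an arbitrary $L^2$ function, we find that almost everywhere
$$z_p(s)=-\sum_{j<p}\int_s^1\frac{(u-s)^{p-j-1}}{(p-j-1)!}\,z_j(u)\,du .$$
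The right-hand side, the functions $h^{(j)}$ with $j<p$, and the term of $z$ involving $\Lambda$ are all continuous and bounded by $C\|\Xi\|_2$. Solving for $h^{(p)}$ gives
$$h^{(p)}=\kappa^\top\Xi+\mathcal K\Xi,$$
where $\kappa_j=W_{pj}/W_{pp}$ and $\mathcal K:L^2\to C[0,1]$ is bounded and linear.

Now let $\Xi$ be a step noise. By (\ref{step}), the variables $h^{(j)}(0)$, $j<p$, and $(\mathcal K\Xi)(s)$, $s\in[0,1]$, have second moments at most $C\tau^2/n$. The same bound holds for $\max_i|\int_0^{s_i}\kappa^\top\Xi|$, by Doob's inequality and (\ref{step}). Within a cell this integral changes by at most $C\max_i|\Xi_i|/n$, and $E[\max_i|\Xi_i|^2]\le n\tau^2$. Integrating $h^{(p)}$ proves the claim for $j=p-1$, and further integrations give it for smaller $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fclt}]
1) \emph{Reduction to the random curves.} Let $\Xi^U$ be the step noise with values $J_pU_i(s_i)$. By Lemma \ref{within}, $F-EF-\Xi^U$ is a step noise whose squared level is at most $C\{\delta^2+\delta^{-2p}\sigma^2(\delta)\}$. This tends to zero because $\delta\gg\delta_p$. Since $PJ_p\tilde\mu=\tilde\mu$,
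$$\hat\mu^{(v)}-\mu^{(v)}=(P\Xi^U)^{(v)}+\{P(F-EF-\Xi^U)\}^{(v)}+\{P(EF-J_p\tilde\mu)\}^{(v)}+\mathcal E_b .$$
Apply Lemma \ref{proj} to the second term, (\ref{Fbias}) to the third, and Lemma \ref{corr} with (\ref{band}) to the fourth. With $\mathbb G_n(t)=\sqrt n\int\psi_t^\top\Xi^U$ we obtain
\begin{equation}\label{reduce}
\sup_{\|\mu\|_{C^k}\le M}E\big\|\sqrt n(\hat\mu^{(v)}-\mu^{(v)})-\mathbb G_n\big\|_\infty^2\to0 .
\end{equation}

2) \emph{Finite-dimensional distributions.} The covariance of $\mathbb G_n$ is
$$n\sum_i\Big(\int_{s_{i-1}}^{s_i}\psi_t\Big)^\top\Sigma_p(s_i)\Big(\int_{s_{i-1}}^{s_i}\psi_{t'}\Big).$$
The cell averages of an $L^2$ function converge to it in $L^2$, and $n(s_i-s_{i-1})\rho(s_i)\to1$ uniformly in $i$. Hence the covariance tends to $\Gamma(t,t')$. A linear combination of values of $\mathbb G_n$ has the form $\sqrt n\int\psi^\top\Xi^U$ with a fixed $\psi\in L^2$. Its $i$th summand is bounded by $c_{ni}\|U_i\|_{C^k}$, where $c_{ni}^2=C\int_{s_{i-1}}^{s_i}|\psi|^2$. Since $\max_ic_{ni}\to0$ and $\sum_ic_{ni}^2$ is bounded, (M1) implies Lindeberg's condition.

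3) \emph{Tightness.} Since $p\ge v+1$ and $P$ is bounded, $\|\psi_t\|_2\le C$ and $\|\psi_t-\psi_{t'}\|_2\le C|t-t'|^{1/2}$. For $x>0$, split $U_i$ into the centred version of $U_i1\{\|U_i\|_{C^k}\le x\}$ and a remainder, and split $\mathbb G_n$ accordingly. The first part is a sum of independent, centred, bounded terms. Its increments have fourth moments at most
$$Cx^4\|\psi_t-\psi_{t'}\|_2^4\le Cx^4|t-t'|^2,$$
so it is tight by Kolmogorov's criterion. By Lemma \ref{proj}, the supremum of the second part has second moment at most $CE[\|U\|_{C^k}^21\{\|U\|_{C^k}>x\}]$, uniformly in $n$. This tends to zero as $x\to\infty$. Hence $\mathbb G_n$ is tight, and weak convergence follows from (\ref{reduce}).

4) \emph{Situation (a).} Here $W$ is continuous and positive definite, so (W1) and (W2) hold. Let $g_t\in\mathcal H^p$ represent the functional $h\mapsto h^{(v)}(t)$ in the inner product $\int(J_pg)^\top WJ_ph$. The normal equations give $\psi_t=WJ_pg_t$. Since $W\Sigma_pW/\rho=W$, the variance $\Gamma(t,t)$ is the squared norm of $g_t$, which is (\ref{gammap}).

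5) \emph{Situation (b).} The matrix $J_p\Phi$ has constant rank $L$, so $W$ and $\Lambda$ are continuous. The matrix $W$ projects onto the orthogonal complement of the range of $J_p\Phi$. That range does not contain $(0,\dots,0,1)^\top$, because $J_{p-1}\Phi$ is injective. So $W_{pp}>0$, and (W1) holds.

Suppose that $\mathcal Q(J_ph)=0$. Then $J_ph=(J_p\Phi)g$ almost everywhere, where $g=(J_{p-1}\Phi)^+J_{p-1}h$ is absolutely continuous. Differentiating the first $p$ rows of this identity and comparing with its last $p$ rows gives $(J_{p-1}\Phi)g'=0$. Hence $g$ is constant, and $g=\int\Lambda J_ph=0$. This proves (W2).

For any $g\in L^2([0,1];\mathbb R^L)$, the function $h=\Phi\int g\rho$ satisfies $\mathcal Q((J_p\Phi)g-J_ph)=0$, so it equals $P\{(J_p\Phi)g\}$. As $g$ is arbitrary, $\psi_t^\top J_p\Phi=\rho\,\Phi^{(v)}(t)$ almost everywhere. Since $\Sigma_p=J_p\Phi\,\mathrm{diag}(\lambda_l)(J_p\Phi)^\top$, we get $\Gamma(t,t')=\sum_l\lambda_l\phi_l^{(v)}(t)\phi_l^{(v)}(t')=\Gamma_*(t,t')$.
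\end{proof}

\begin{proof}[Proof of Theorem \ref{constant}]
By (\ref{reduce}) and step 2 above, $n$ times the maximal risk of (\ref{est}) tends to $\Gamma(t,t)$. This gives both upper bounds. In situation (b), the matching lower bound is (\ref{oracle}).

In situation (a), fix a non-zero polynomial $h$. Since $\delta\ll\delta_{p+1}$, the second term in Lemma \ref{jet} tends to zero uniformly in $i$. By (T1),
$$\limsup\frac{\mathcal I(h)}n\le\int_0^1(J_ph)^\top\Sigma_p^{-1}(J_ph)\,\rho .$$
By (\ref{vt}), $\liminf nR_n^{\lin}(t)$ is at least the ratio in (\ref{gammap}) for this $h$. Polynomials are dense in $\mathcal H^p$, and the ratio is continuous on $\mathcal H^p\setminus\{0\}$ because $p\ge v+1$. Taking the supremum over $h$ completes the proof.
\end{proof}

\end{document}
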